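# Fixed-Time ISS for Polynomial Discrete-Time Systems: The Worst-Case Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a polynomial discrete-time system can take to settle when its origin is fixed-time input-to-state stable (FxT-ISS). With no restriction on the degree, the worst case depends only on the state dimension $n$ and on the number $q$ of irreducible components of the set of input values. We identify it exactly with a combinatorial quantity $T(n,q)$. If the input set has nonempty interior, then $q=1$ and $T(n,1)=n$. For $q\ge2$, as with quantized or sparse inputs, $T(n,q)$ is a tower of exponentials of height $n/2+O_q(1)$. We compute $T(n,q)$ for $n\le3$. For every larger fixed $n$, we show that the top of the tower is asymptotic to $q$ in even dimension and to $q^3/6$ in odd dimension. Towers of height linear in $n$ persist for systems of degree at most seven with real coefficients and a single binary input.

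## I. INTRODUCTION

A fixed-time stable system reaches its equilibrium within a number of steps that does not depend on the initial state. Lyapunov conditions for this property in discrete time were given in [3], [4], and versions with disturbances in [1], [2], [5]. In [1], FxT-ISS is certified by a scalar comparison map that becomes extinct after finitely many iterations. By [1, Lemma 1], such a map must vanish near the origin and be bounded. A dead zone and a saturation allow any settling time, even in dimension one: for an integer $H\ge1$, the system $x^+=\max\{\min\{x,H\}-1,0\}$ needs $H$ steps. A nonconstant polynomial has neither feature. This suggests the question studied here: *how large can the settling time of an FxT-ISS system be when its dynamics are polynomial?*

For linear systems the answer is $n$, and by Levitzki's theorem it remains $n$ under arbitrary switching among any number of modes [6, Sec. 2.3.1]. Constrained switching and fixed-time stabilization of linear modes are treated in [7], [8]. For polynomial systems, dead-beat properties have been studied by symbolic computation [9]. Whang [10] gave a finiteness algorithm and a Burnside-type criterion that apply to semigroups of polynomial maps. For two or more polynomial modes, we know of no earlier bound on the settling time in terms of the dimension and the number of modes alone, and of no superlinear lower bound.

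In this paper, we answer the question for every set $\mathcal U$ of input values containing zero. First, we show that the worst-case settling time is exactly a number $T(n,q)$ defined through finite sets of words. Second, we determine its growth. It equals $n$ for $q=1$, and otherwise gains one exponential for every *two* additional states. For instance, with an eight-bit input, the worst case is $257$ steps in dimension two, $2{,}829{,}313$ steps in dimension three, and more than $2^{255}$ steps in dimension four. Third, we show that tower growth does not require large degrees.

Our counting and alphabet-enlarging arguments are in the spirit of those used for Zimin words by Conlon, Fox and Sudakov [11], where each level of the pattern adds one exponential. The suffix registers below adapt the standard automaton of minimal forbidden words [12]. The bounded-degree construction uses Stockmeyer's idea of nested counters [13].

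## II. PRELIMINARIES

### A. Notation

Logarithms are in base two. We set $\mathrm{tow}_0(s):=s$ and $\mathrm{tow}_{j+1}(s):=2^{\mathrm{tow}_j(s)}$. Following [1], $\beta\in\mathcal{KL}_{\mathrm{FxT}}$ if $\beta(r,\cdot)$ is nonincreasing and, for some integer $M\ge1$, $\beta(\cdot,j)\in\mathcal K$ for $j<M$ and $\beta(\cdot,j)\equiv0$ for $j\ge M$.

A nonempty subset of $\mathbb R^m$ is *irreducible* if, whenever a product of polynomials vanishes on it, so does one of the factors. Cartesian products of irreducible sets are irreducible. Every nonempty $\mathcal U\subset\mathbb R^m$ is the union of its finitely many maximal irreducible subsets $\mathcal U_1,\dots,\mathcal U_q$, called its *components*. They are the traces on $\mathcal U$ of the irreducible components of its Zariski closure. Thus $q=1$ if $\mathcal U$ has nonempty interior, $q=|\mathcal U|$ if $\mathcal U$ is finite, and $q=\binom ms$ if $\mathcal U$ consists of the vectors with at most $s$ nonzero entries.

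### B. Ladders of Languages

We consider words over $\Sigma=\{1,\dots,q\}$, and write $\epsilon$ for the empty word. A *factor* is a contiguous subword. By a *language* we mean a finite nonempty set $L$ of words that contains all factors of its members. Let $t(L)$ be one plus the largest length of a word in $L$. Let $F(L)$ be the set of *minimal forbidden words*: words outside $L$ whose proper factors all lie in $L$. Every word outside $L$ has a factor in $F(L)$.

**Definition 1.** A *ladder* is a sequence of languages $L_1=\{\epsilon\},L_2,\dots,L_n$ such that, for $2\le k\le n$, all letters $a,b$ and all words $v$,
$$avb\in F(L_k)\ \Longrightarrow\ v\in L_{k-1}.\tag{1}$$
We let $T(n,q)$ be the supremum of $t(L_n)$ over all such ladders. □

The number $T(n,q)$ is nondecreasing in $n$, since the last language can be repeated. It is nondecreasing in $q$, since a ladder remains one over a larger alphabet.

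**Lemma 1.** In a ladder, no word outside $L_k$ occurs at two different, possibly overlapping, positions in a word of $L_{k+1}$. Moreover,
$$t(L_{k+1})\le\big(|F(L_k)|+1\big)\,t(L_k),\tag{2}$$
and $T(n,q)$ is finite. □

## III. SETTLING TIMES OF POLYNOMIAL FXT-ISS SYSTEMS

We study systems
$$x^+=g(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{3}$$
under the following standing assumption.

**Assumption 1.** The map $g$ is polynomial, $0\in\mathcal U$, and $\mathcal U$ has $q$ components. □

The next definition is [1, Def. 2] for the origin, with input values restricted to $\mathcal U$.

**Definition 2.** System (3) is *FxT-ISS* if there are $\beta\in\mathcal{KL}_{\mathrm{FxT}}$ and $\gamma\in\mathcal K$ such that all solutions with bounded inputs satisfy
$$|x(j)|\le\max\big\{\beta(|x(0)|,j),\ \gamma(|u|_{[0,j-1],\infty})\big\},\qquad j\ge0.$$
Its *settling time* is the least $M$ for which $\beta$ can be chosen with $\beta(\cdot,M)\equiv0$. □

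### A. Main Results

Let $G_j(x,u_0,\dots,u_{j-1})$ be the state reached from $x$ in $j$ steps. The *memory* of (3) is the least $M$, if one exists, such that $G_M(\cdot,\mathbf u)$ is constant for every $\mathbf u\in\mathcal U^M$. For automata, finite memory is the classical notion of definiteness [14].

**Proposition 1.** System (3) is FxT-ISS if and only if $g(0,0)=0$ and its memory is finite. In that case the settling time equals the memory. □

Our first main result gives the exact worst case.

**Theorem 1.** Fix $n\ge1$ and $\mathcal U$ as in Assumption 1.

(a) If the memory of (3) is finite, it is at most $T(n,q)$. In particular, every FxT-ISS system (3) has settling time at most $T(n,q)$.

(b) Some FxT-ISS system (3) has settling time exactly $T(n,q)$.

(c) If $\mathcal U$ is finite, the system in (b) can be chosen as a cascade of scalar subsystems $x_1^+=g_1(u)$, $x_k^+=g_k(x_{k-1},x_k,u)$. □

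Our second main result evaluates this quantity.

**Theorem 2.** (a) For all $n,q\ge1$, we have $T(n,1)=n$ and
$$T(1,q)=1,\qquad T(2,q)=q+1,\qquad T(3,q)=\binom{q+2}{3}+q+1.$$

(b) For each fixed $j\ge1$, as $q\to\infty$,
$$T(2j+2,q)=\mathrm{tow}_j\big(q+O(\log q)\big),\qquad T(2j+3,q)=\mathrm{tow}_j\big(\tfrac16q^3+O(q^2\log q)\big).$$

(c) For all $n\ge3$ and $q\ge2$,
$$\mathrm{tow}_{\lfloor(n-3)/2\rfloor}(1)\le T(n,q)\le\mathrm{tow}_{\lfloor n/2\rfloor-1}(8q^{12}).\qquad\square$$

**Remark 1.** If $\mathcal U$ has nonempty interior, as in [1], then (3) is FxT-ISS if and only if $g(0,0)=0$ and $\partial G_n/\partial x\equiv0$. This is the case $q=1$, which extends the familiar dimension count for a single nilpotent map. □

**Remark 2.** An extinction-based Lyapunov function [1, Def. 3] bounds $V(g(x,u))$ by $\sup h_\psi+\rho(|u|)$, so $g(\cdot,u)$ is bounded; compare [2, Prop. 3]. A polynomial system with such a certificate therefore has settling time one. The finite-horizon Lyapunov functions of [2] instead bound $V(G_M(x,\mathbf u))$ by a function of the inputs alone. For an FxT-ISS system (3), this is possible exactly when $M$ is at least the memory. Hence $T(n,q)$ is the smallest horizon that works in this inequality for all such systems. □

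### B. Examples

*1) Sparse disturbances:* Consider $x_1^+=u_1x_1x_2$, $x_2^+=u_2x_1$, where at most one input channel is active at a time. If $u_1=0$, then $x_1^+=0$, and the following state is zero. If $u_2=0$, then $x_2^+=0$, and $x_1$ vanishes one step later. The solution $(1,1)\to(1,0)\to(0,1)\to0$ shows that the settling time is $3=T(2,2)$, which exceeds the dimension.

*2) Quantized disturbances:* Let $\mathcal U=\{0,\dots,q-1\}$ and
$$x_1^+=u,\qquad x_2^+=x_2\prod_{i=0}^{q-1}(x_1-u-i).$$
After the first step, $x_2$ is erased whenever the input fails to increase strictly. The settling time is $q+1=T(2,q)$.

## IV. INTERCONNECTIONS OF BOUNDED DEGREE

The extremal systems of Theorem 1 are built by interpolation, and their degrees are very large. The next result shows that a constant degree suffices for tower growth, at the cost of a constant factor in the dimension.

**Theorem 3.** For every $k\ge1$ there is an FxT-ISS system (3) with $\mathcal U=\{0,1\}$, dimension $n\le20k$, total degree at most $7$, and settling time at least $\mathrm{tow}_k(1)$. □

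**Remark 3.** The system is a cascade of modules, each of which exponentiates the period of a clock signal supplied by its predecessor. Its coefficients involve real and imaginary parts of roots of unity of very large order. We do not know whether Theorem 3 holds with small integer coefficients. □

## V. PROOFS

### A. Proof of Lemma 1

Suppose that $f\notin L_k$ occurs twice in a word of $L_{k+1}$. The two occurrences span a word $w=fv=v'f\in L_{k+1}$ with $|v|=|v'|\ge1$. The word $fv^N=(v')^ifv^{N-i}$ has an occurrence of $f$ after each prefix $(v')^i$, $0\le i\le N$, and two consecutive ones span a copy of $w$.

For large $N$ this word is outside $L_{k+1}$, so it has a factor $z\in F(L_{k+1})$. Take the last of the listed occurrences of $f$ that starts no later than $z$. Since $z$ is not a factor of $w$, there is a next occurrence, and $z$ ends strictly after it. So $f$ is a factor of $z$ with its first and last letters removed. By (1), $f\in L_k$, a contradiction.

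Now, in a word of $L_{k+1}$, mark the last letter of every occurrence of a word of $F(L_k)$. At most $|F(L_k)|$ letters are marked, and the unmarked stretches lie in $L_k$. This gives (2). Words of $F(L_k)$ have length at most $t(L_k)$, so (2) inductively bounds $t(L_n)$ in terms of $n$ and $q$. ∎

### B. Proof of Proposition 1

If the FxT-ISS estimate holds with $\beta(\cdot,M)\equiv0$, then $g(0,0)=0$. Also, each $G_M(\cdot,\mathbf u)$ is a bounded polynomial map, hence constant.

Conversely, let $g(0,0)=0$ and let the memory be $M$. The maps $G_0,\dots,G_M$ are continuous and vanish at the origin. So there is $\alpha\in\mathcal K_\infty$ with $|G_j(x,\mathbf u)|\le\alpha(\max\{|x|,\max_i|u_i|\})$ for $j\le M$. For $j\ge M$ we have $x(j)=G_M(0,u(j-M),\dots,u(j-1))$. The estimate thus holds with $\gamma=\alpha$, $\beta(\cdot,j)=\alpha$ for $j<M$, and $\beta(\cdot,j)=0$ otherwise. ∎

### C. Proof of Theorem 1

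Let $\operatorname{rk}$ denote the largest rank of the Jacobian of a map. We need a nonlinear form of a consequence of Frobenius' rank inequality.

**Lemma 2.** If polynomial maps $A,B,C:\mathbb R^n\to\mathbb R^n$ satisfy $\operatorname{rk}(B\circ A)=\operatorname{rk}B$, then $\operatorname{rk}(C\circ B\circ A)=\operatorname{rk}(C\circ B)$.

*Proof.* Let $\rho=\operatorname{rk}B$, and choose $x_0$ at which the Jacobian of $B\circ A$ has rank $\rho$. Then $B$ has constant rank $\rho$ near $A(x_0)$. So it maps a neighborhood $O$ of $A(x_0)$ submersively onto a $\rho$-dimensional submanifold $Y$. Likewise, $B\circ A$ maps a neighborhood $O'$ of $x_0$ submersively onto an open subset $Y'$ of $Y$. The largest rank of $C\circ B\circ A$ on $O'$ and that of $C\circ B$ on $O\cap B^{-1}(Y')$ both equal the largest rank of $C|_{Y'}$. A polynomial map attains its largest rank in every nonempty open set. ∎

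*Step 1: Upper bound.* Let the memory be $M$. For a word $w=w_1\cdots w_j$, let $\mathcal U_w:=\mathcal U_{w_1}\times\dots\times\mathcal U_{w_j}$ and
$$r(w):=\max_{\mathbf u\in\mathcal U_w}\operatorname{rk}G_j(\cdot,\mathbf u),\qquad r(\epsilon):=n.$$
By the chain rule, $r$ does not decrease on passing to a factor.

For each factor of $w$, some minor of the corresponding Jacobian, evaluated at a suitable fixed state, is a polynomial in $\mathbf u$ that is not identically zero on $\mathcal U_w$ and whose nonvanishing ensures the maximal rank. Since $\mathcal U_w$ is irreducible, a single $\mathbf u\in\mathcal U_w$ attains the maximal rank on all factors at once. Applying Lemma 2 along such an input for the word $avb$ gives
$$r(av)=r(v)\ \Longrightarrow\ r(avb)=r(vb).\tag{4}$$

Set $L_k:=\{w:r(w)>n-k\}$ for $0\le k\le n$, so that $L_0=\emptyset$. We have $r(w)=0$ for $|w|\ge M$, and $r(w)>0$ for some word of length $M-1$. Hence $L_1,\dots,L_n$ are languages and $t(L_n)=M$.

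Suppose that $k\ge1$, $avb\in F(L_k)$ and $v\notin L_{k-1}$. Then $n-k<r(av)\le r(v)\le n-k+1$. By (4), $r(avb)=r(vb)>n-k$, a contradiction. This proves (1) for all $k\ge1$. For $k=1$ it says that $F(L_1)$ contains only single letters, which forces the finite set $L_1$ to be $\{\epsilon\}$. We have obtained a ladder, so $M\le T(n,q)$. With Proposition 1, this proves (a).

*Step 2: Suffix registers.* Given any ladder, let $\widehat L_k:=\{\epsilon\}\cup\{av:a\in\Sigma,\ v\in L_k\}$. This is a language containing $L_k$. Let $\sigma_k(w)$ be the longest suffix of $w$ in $\widehat L_k$. We use three facts, the last two for $k\ge2$.

(i) $\sigma_k(wa)=\sigma_k(\sigma_k(w)a)$, because $\widehat L_k$ contains the prefixes of its members.

(ii) If $s=\sigma_{k-1}(w)$ and $sa\notin L_k$, then $\sigma_k(wa)=\sigma_k(sa)$. Indeed, no suffix of $wa$ longer than $sa$ lies in $\widehat L_k$.

(iii) If $wa$ ends with a word $fa\in F(L_k)$, then $\sigma_{k-1}(w)a\notin L_k$. Indeed, $f\in\widehat L_{k-1}$ by (1), so $f$ is a suffix of $\sigma_{k-1}(w)$.

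Assign distinct real numbers $\langle w\rangle$ to all words, with $\langle\epsilon\rangle=0$.

**Lemma 3.** For every ladder $L_1,\dots,L_d$ there are polynomial maps $f_a:\mathbb R^d\to\mathbb R^d$, $a\in\Sigma$, in cascade form, and an integer $B$, with the following property. If $y(0)=0$ or $|w|\ge B$, then the state of $y^+=f_a(y)$ after the input word $w$ is $(\langle\sigma_1(w)\rangle,\dots,\langle\sigma_d(w)\rangle)$.

*Proof.* Set $y_1^+=\langle a\rangle$. For $k\ge2$, choose a polynomial $\Phi_{k,a}$ with $\Phi_{k,a}(\langle s\rangle)=\langle\sigma_k(sa)\rangle$ for $s\in\widehat L_k$. Set $y_k^+=P_{k,a}(y_{k-1},y_k)$, where Lagrange interpolation in the first variable ensures, for $s\in\widehat L_{k-1}$ and all $\eta\in\mathbb R$,
$$P_{k,a}(\langle s\rangle,\eta)=\begin{cases}\Phi_{k,a}(\eta),& sa\in L_k,\\ \langle\sigma_k(sa)\rangle,& sa\notin L_k.\end{cases}$$
Call $y_k$ *correct* if it equals $\langle\sigma_k(w)\rangle$ for the word $w$ read so far. The register $y_1$ is correct from time one on. While $y_{k-1}$ is correct, (i) and (ii) show that a correct $y_k$ stays correct. By (ii) and (iii), an arbitrary $y_k$ then becomes correct as soon as a word of $F(L_k)$ is completed. This happens within any $t(L_k)$ consecutive steps. So $B=\sum_kt(L_k)$ works. If $y(0)=0$, all registers are correct from the start. ∎

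*Step 3: Attainment.* For $n=1$ take $g=0$. For $n\ge2$, take a ladder with $t(L_n)=T(n,q)$, and apply Lemma 3 to $L_1,\dots,L_{n-1}$. For $s\in\widehat L_{n-1}$, let the polynomial $\kappa_a$ equal $1$ at $\langle s\rangle$ if $sa\in L_n$, and $0$ there otherwise. Consider
$$y^+=f_a(y),\qquad z^+=\kappa_a(y_{n-1})\,z.\tag{5}$$
By (iii), the factor $\kappa_a$ vanishes at least once during the $t(L_n)$ steps after time $B$. So (5) has finite memory. On the other hand, start from $y=0$ and read a longest word of $L_n$. Each $\sigma_{n-1}(w)a$ encountered is a factor of that word, so $z$ is preserved. Hence the memory is at least $T(n,q)$.

If $\mathcal U$ is finite, interpolate the $q$ maps (5) in $u$. Under zero input some iterate is constant, and its value is an equilibrium. Translating it to the origin proves (c).

For general $\mathcal U$, choose $u^a\in\mathcal U_a$ outside the Zariski closures of the other components. Choose a polynomial $\pi_a$ that vanishes on those components and satisfies $\pi_a(u^a)=1$. For $D$ large, the map
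$$H_a(y,z):=z^D\,\kappa_a(y_{n-1}/z)\,\big(f_a(y/z),\,1\big)$$
is polynomial and vanishes on $\{z=0\}$. Let $g(x,u):=\sum_a\pi_a(u)H_a(x)$, so that $g(\cdot,u)=\pi_a(u)H_a$ for $u\in\mathcal U_a$.

At every step that does not lead to the origin, $z$ and $z^+$ are nonzero and $y^+/z^+=f_a(y/z)$. The argument given for (5) therefore shows that every solution is at the origin from time $B+t(L_n)$ on. The solution from $(0,1)$, driven by the inputs $u^a$ along a longest word of $L_n$, keeps $z=1$ for $T(n,q)-1$ steps. With (a) and Proposition 1, this proves (b). ∎

### D. Proof of Theorem 2

*Step 1: Exact values.* Clearly $T(1,q)=1$. Taking $L_k$ to be all words of length less than $k$ gives $T(n,q)\ge n$. For $q=1$, condition (1) gives $t(L_k)\le t(L_{k-1})+1$, so $T(n,1)=n$.

Call $ab$ a *descent* if $a\ge b$. There are $K:=\binom{q+1}2$ descents. Let $I$ be the language of strictly increasing words. By (1), the words of $F(L_2)$ have length at most two. So every walk in the graph with edges $\{a\to b:ab\in L_2\}$ spells a word of $L_2$, and this graph is acyclic. After renaming the letters, $L_2\subset I$. As $\{\epsilon\},I$ is a ladder, $T(2,q)=q+1$. Moreover, $|L_2|\le2^q$.

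By Lemma 1, the descents $a_1b_1,\dots,a_rb_r$ of a word in $L_3$ are distinct. Put $b_0=1$ and $a_{r+1}=q$. The maximal increasing runs of the word are subsets of the integer intervals $[b_i,a_{i+1}]$, $0\le i\le r$. These intervals have total size
$$q+\sum_{i=1}^r(a_i-b_i+1)\le q+\binom{q+2}3=:\ell.$$
Hence $t(L_3)\le\ell+1$. A word is determined by its descents and these subsets, so
$$|L_3|\le(K+1)^K2^\ell=2^{q^3/6+O(q^2\log q)}.\tag{6}$$

For the converse, order the descents $ab$ by increasing $b$ and, for equal $b$, by decreasing $a$. The first is $q1$ and the last is $qq$. Let $J$ be the language of words whose descents occur in strictly increasing order. A word of $F(J)$ begins and ends with two consecutive descents that violate the order, so its interior lies in $I$. Thus $\{\epsilon\},I,J$ is a ladder.

List all $K$ descents in order. Since $b_i\le b_{i+1}\le a_{i+1}$, all the intervals $[b_i,a_{i+1}]$ are nonempty. Concatenating them gives a word of $J$ of length $\ell$. This proves (a).

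*Step 2: Upper bounds.* Let $q\ge2$ and write $T_n:=T(n,q)$. For $k\ge2$, (1) gives
$$|F(L_k)|+1\le q+q^2|L_{k-1}|+1\le2q^2|L_{k-1}|.$$
Iterating (2) yields
$$t(L_{n+2})\le(q+1)\prod_{k=1}^n\big(2q^2|L_k|\big).\tag{7}$$
The index shift by two in (7) is the reason for the height $n/2$. With $|L_2|\le2^q$ and (6), inequality (7) gives the upper bounds in (b) for $j=1$.

In general, $|L_k|\le q^{T_n}$ for $k\le n$. For $n\ge2$ we also have $T_n\ge\max\{3,n,q\}$, so (7) gives
$$\log T_{n+2}\le(2+3n+nT_n)\log q\le3nT_n\log q\le T_n^4.\tag{8}$$
Note that $2^z\,\mathrm{tow}_j(y)\le\mathrm{tow}_j(y+z)$ for $j,y\ge1$ and $z\ge0$. By (8), $T_n\le\mathrm{tow}_j(y)$ then implies $T_{n+2}\le\mathrm{tow}_{j+1}(y+\log(3n\log q))$. The upper bounds in (b) follow by induction.

Inequality (8) also gives $8T_{n+2}^4\le2^{8T_n^4}$. Since $T_2\le T_3\le q^3$, the upper bound in (c) follows.

*Step 3: Enlarging the alphabet.*

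**Lemma 4.** Let $L_1,\dots,L_d$ be a ladder over $q$ letters, and let $p$ be a nonempty word. Let $c_1,\dots,c_Q\in L_d$ be distinct words such that $p$ occurs in each word $c_i1$ exactly twice, once as a prefix and once as a suffix. Then $T(n+d,q)\ge T(n,Q)$ for all $n\ge1$.

*Proof.* By Theorem 1, there are polynomial maps $h_1,\dots,h_Q$ of $\mathbb R^n$ that form a system with memory $T(n,Q)$. To a word $w$ and a letter $a$, attach

- the map $h_i$, if $wa$ ends with $c_i1$;
- the identity, if $wa$ ends with a prefix of some $c_i$ that is longer than $p$;
- the zero map otherwise.

The word $wa$ ends with $p$ in the first case but not in the second, so the cases are exclusive. The index $i$ in the first case is unique, since no $c_i1$ is a suffix of another. All prefixes of the $c_i$ lie in $L_d$, so the attached map depends only on $\sigma_d(w)$ and $a$. By interpolation there is a polynomial system
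$$y^+=f_a(y),\qquad x^+=R_a(y_d,x)$$
on $\mathbb R^{d+n}$, with $f_a$ from Lemma 3, such that $R_a(\langle\sigma_d(w)\rangle,\cdot)$ is the attached map.

After time $B$, the state $y$ and the maps applied to $x$ depend only on the input. An identity step comes fewer than $t(L_d)$ steps after a step that completes $p$, and such a step is not an identity step. So within a further $t(L_d)T(n,Q)$ steps, $x$ undergoes the zero map or at least $T(n,Q)$ of the maps $h_i$. The system thus has finite memory.

Write $c_i=p\bar c_i$. Start $y$ at the state reached from $0$ by reading $p$, and apply the input $\bar c_{i_1}1\cdots\bar c_{i_r}1$, where $r=T(n,Q)-1$. Then $x$ undergoes $h_{i_r}\circ\dots\circ h_{i_1}$, which is nonconstant for suitable indices. So the memory is at least $T(n,Q)$, and Theorem 1(a) completes the proof. ∎

*Step 4: Lower bounds.* Apply Lemma 4 to the ladder $\{\epsilon\},I$, with $p=1$ and the increasing words that begin with $1$. This gives
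$$T(n+2,q)\ge T(n,2^{q-1}).$$
Since $2^{Q-1}-2\ge2^{Q-2}$ for $Q\ge3$, induction from $T(2,Q)=Q+1$ yields
$$T(2j+2,Q)>\mathrm{tow}_j(Q-2),\qquad Q\ge3,\ j\ge0.\tag{9}$$
This is the lower bound in (b) for even dimensions.

Next, apply Lemma 4 to $\{\epsilon\},I,J$, with $p=q1$ and all $Q$ words of $J$ that begin with $q1$ and end with $q$. The hypothesis holds because a descent occurs at most once in a word of $J$. When $Q\ge3$, (9) gives
$$T(2j+3,q)\ge T(2j,Q)>\mathrm{tow}_{j-1}(Q-2),\qquad j\ge1.$$

To bound $Q$, use all $K$ descents, and let the first and last runs be the single letter $q$. Each other run may be any subset of its interval that contains the endpoints. Thus $\log Q\ge\ell-q-1-2(K-1)=q^3/6-O(q^2)$, which completes (b).

For $q=2$, the words are $212$, $2112$, $2122$ and $21122$, so $Q=4$. Hence $T(2j+3,2)>\mathrm{tow}_j(1)$ for $j\ge1$. Monotonicity in $n$ and $q$ gives the lower bound in (c). ∎

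### E. Proof of Theorem 3

We allow complex states, each counting as two real ones. A pair of signals $(e,s)$ *runs with period* $P$ on a time interval if, on that interval, $e=1$ and $s$ is the indicator of a residue class modulo $P$. The times with $s=1$ are *ticks*. A *$P$-clock* is a polynomial system with finitely many binary inputs and two distinguished states $e,s$ such that, for some integer $B$:

(C1) its memory is finite;

(C2) along any solution, if $e\ne0$ throughout $[t_0,t_1]$, then $(e,s)$ runs with period $P$ on $[t_0+B,t_1-B]$;

(C3) along some solution, $e\neq0$ at all sufficiently large times.

The real system $s^+=b$, $e^+=(b-s)^2$, with $b\in\{0,1\}$, is a $2$-clock with $B=2$.

*Step 1: Exponentiating the period.* Given a $P$-clock with $P\ge2$, let $N:=2^{P-1}$ and let $\zeta$ be a primitive $N$-th root of unity. Write $[\lambda\mid\mu]:=e\,(s\lambda+(1-s)\mu)$. Append a new binary input $b$ and eight complex states:
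$$\begin{aligned}
z^+&=(1+(\zeta-1)b)\,[1\mid z^2], & h^+&=[z\mid h],\\
y_1^+&=[z\,\overline{\zeta h}\mid y_1^2], & y_2^+&=[z\mid y_2^2],\\
p_1^+&=[1\mid p_1(1+y_1)/2], & p_2^+&=[1\mid p_2(1+y_2)/2],\\
\tilde e^+&=[p_1\mid1], & \tilde s^+&=[p_2\mid0].
\end{aligned}$$
These equations have degree at most five. We claim that the result is a $PN$-clock with distinguished states $\tilde e,\tilde s$.

Suppose that $(e,s)$ runs on an interval with ticks $\tau_0<\tau_1<\cdots$. For $j\ge1$ we have $z_j:=z(\tau_j)=\zeta^{\nu_j}$, where $\nu_j$ has binary digits $b(\tau_{j-1}),\dots,b(\tau_j-1)$. Also $h(\tau_{j+1})=z_j$. So for $j\ge2$, at time $\tau_j+1$,
$$y_1=z_j/(\zeta z_{j-1}),\qquad y_2=z_j,\qquad p_1=p_2=1.$$
Every $N$-th root of unity $y$ satisfies
$$\prod_{i=0}^{P-2}\frac{1+y^{2^i}}2=\frac1N\sum_{i=0}^{N-1}y^i=\mathbf 1_{\{y=1\}}.$$
The states $p_1,p_2$ accumulate these products during the next $P-1$ steps. Therefore, for $j\ge2$,
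$$\tilde e(\tau_{j+1}+1)=\mathbf 1_{\{z_j=\zeta z_{j-1}\}},\qquad\tilde s(\tau_{j+1}+1)=\mathbf 1_{\{z_j=1\}},\tag{10}$$
while $(\tilde e,\tilde s)=(1,0)$ after every step that is not a tick. The same computation shows that, after $5P$ steps of running, the new states depend only on $b$ and the tick times.

For (C1), wait until the old clock has forgotten its initial state. In the next $2B+5P$ steps, either $e$ vanishes, which sets all new states to zero, or $(e,s)$ runs for $5P$ steps. In both cases the new states cease to depend on the initial condition.

For (C2), let $\tilde e\ne0$ on $[t_0,t_1]$. Then $e\ne0$ on $[t_0,t_1-1]$, so the old clock runs on $[t_0+B,t_1-1-B]$. By (10), $z_j=\zeta z_{j-1}$ there, apart from the first two ticks and the last. Hence $z_j=1$ for exactly one residue class of $j$ modulo $N$. So (C2) holds with period $PN$ and constant $B+5P$.

For (C3), take the solution given by (C3) for the old clock, and choose $b$ so that $\nu_j\equiv j\pmod N$.

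*Step 2: A system with $k$ binary inputs.* Since $P2^{P-1}\ge2^P$, after $k-1$ extensions we have a $P$-clock with $P\ge\mathrm{tow}_k(1)$. Append the complex state $v^+=e(1-s)v$. By (C1) and (C2), the memory remains finite. By (C2) and (C3), some solution preserves $v$ during the $P-1$ steps between two ticks, so the memory is at least $P$. Denote this system by $\xi^+=\Gamma(\xi,b_1,\dots,b_k)$. It has real dimension $16k-12$ and degree at most five.

*Step 3: A single binary input.* Let $l:=2k+3$. Introduce real states $r_1,\dots,r_{l-1}$ and $c_1,\dots,c_l$, put $\theta:=r_1r_2$, and set
$$\begin{gathered}
r_1^+=u,\qquad r_{i+1}^+=r_i,\qquad c_1^+=1-\theta,\qquad c_{i+1}^+=(1-\theta)c_i,\\
\xi^+=\theta\,\Gamma(\xi,r_{2k+2},r_{2k},\dots,r_4)+(1-\theta)(1-c_l)\,\xi.
\end{gathered}$$
This system has dimension $20k-7$ and degree at most seven.

After $2l$ steps, $r$ and $c$ are binary and depend only on the input. Moreover, $c_l=1$ exactly when $\theta=0$ at each of the $l$ preceding times. Each later step applies to $\xi$ the map $\Gamma$ with binary inputs, the zero map, or the identity. The identity cannot occur $l+1$ times in a row. So the memory is finite.

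Finally, feed consecutive frames $0\,b_1\,0\,b_2\cdots0\,b_k\,0\,1\,1$ of length $l$, with $r$ and $c$ initialized as after several such frames. Then $\theta=1$ exactly when a frame has just been read, and $c_l=0$ throughout. Thus $\xi$ reproduces any prescribed solution of $\Gamma$, one step per frame, and the memory is at least $P$. Translate the zero-input equilibrium to the origin and apply Proposition 1. ∎

## VI. CONCLUSIONS

For polynomial systems, FxT-ISS of the origin amounts to finite memory, and the worst-case settling time is determined exactly by the dimension and the number of components of the input set. It is $n$ for one component, and a tower of height about $n/2$ for two or more. The worst case under bounded integer coefficients, and for noncompact target sets, remains open.
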